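# Jarzynski's Equality for Controlled Langevin Dynamics by Reversal of the Friction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latorre, Hartmann and Schütte stated a Jarzynski equality for a Langevin sampler that steers a reaction coordinate $\phi$, and derived it from the Feynman–Kac formula. We give a short proof that uses no partial differential equation. Girsanov's theorem reverses the sign of the friction, and the equality becomes a change of variables, performed for each noise path. We assume smooth coefficients, finite partition functions, and no explosion under the protocol or its reverse. When $|\nabla\phi|$ is constant on the level sets of $\phi$, we obtain the equality as originally stated. We show that without this condition the original statement can fail. For general $\phi$ we prove the same formula for a sampler with an explicit additional force, and a formula with a corrected weight for the original sampler.

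*Keywords:* free energy, Langevin dynamics, Jarzynski's equality, Girsanov's theorem, Liouville's formula

## 1. Introduction

For a system with potential $V$ at inverse temperature $\beta>0$, the free energy along a reaction coordinate $\phi$ is

$$F(\xi)=-\beta^{-1}\ln Z(\xi),\qquad Z(\xi)=\int e^{-\beta V(q)}\,\delta(\phi(q)-\xi)\,dq .$$

Latorre, Hartmann and Schütte [1] compute it with a Langevin sampler in which $\phi$ follows a prescribed protocol $\xi(t)$ with speed $u=\xi'$. They define the work by

$$W=\int_0^\tau f(q(t))\,u(t)\,dt,\qquad f=b\cdot\nabla V-\beta^{-1}\nabla\cdot b,\qquad b=\frac{\nabla\phi}{|\nabla\phi|^2}.$$

Their main result [1, Theorem 2.6] is a form of Jarzynski's equality [2]: for a system started in conditional equilibrium,

$$\mathbf E\,e^{-\beta W}=e^{-\beta\Delta F},\qquad \Delta F=F(\xi(\tau))-F(\xi(0)).\tag{1}$$

There are two usual routes to such identities for diffusions. The first, followed in [1] and in [3, 4, 5], is the Feynman–Kac formula. In the present setting it needs a regular solution of a degenerate backward equation, the adjoint generator on a level set, the derivative of the conditional measure in $\xi$, and an integration by parts over an unbounded domain. The second route derives a fluctuation relation between the forward and reversed processes and then integrates it [6, 7, 8]. For deterministic dynamics neither is needed, because the equality is a change of variables along the flow [2, 9].

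We show that the deterministic argument also works for the sampler, once the friction is given the opposite sign. The Girsanov density that pays for this change of sign is exactly the discrepancy between the work, the energy change and the Jacobian of the flow. The only stochastic calculation is one application of Itô's formula, and no moment bounds or boundary terms occur.

The ingredients have precedents. Lechner, Oberhofer, Dellago and Geissler [10] change variables at fixed noise, keeping the physical friction. Rosinberg, Tarjus and Munakata [11] compare Langevin dynamics with its negative-friction counterpart to obtain a fluctuation theorem for the heat. The divergence term in the work is that of escorted simulations [12]; see [13] for a recent development. We have not found the first two ideas combined into a proof of (1).

The statement in [1] needs one correction, which involves the vector field

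$$\kappa=\text{the component of }\nabla\ln|\nabla\phi|\text{ tangent to the level sets of }\phi .$$

This field vanishes for linear coordinates, for interparticle distances, and in the numerical example of [1]. Under the non-explosion assumption (A) below, we prove (1) for the sampler of [1] whenever $\kappa=0$. **For $\kappa\neq0$ the printed theorem is false in general.** It fails, for a suitable potential and protocol, near every compact regular level set on which $\kappa\not\equiv0$. The same proof that handles $\kappa=0$ gives two corrected versions for arbitrary $\phi$.

Section 2 contains the complete proof. Section 3, which that proof does not use, shows that the correction is necessary. Section 4 concludes.

## 2. The controlled Langevin equation

Let $V$ and $\phi$ be smooth on an open set $\mathcal Q\subseteq\mathbb R^n$. We remove the critical points of $\phi$ from $\mathcal Q$, since the sampler is not defined there. For $x=(q,p)\in\mathcal X=\mathcal Q\times\mathbb R^n$ put

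$$\nu=\frac{\nabla\phi}{|\nabla\phi|},\qquad P=I-\nu\nu^T,\qquad v=Pp,\qquad s=\nu\cdot p,\qquad \tilde H=\tfrac12|v|^2+V(q).$$

Let $u$ be bounded and measurable, and set $\xi(t)=\xi(0)+\int_0^tu$. We consider

$$dX=\big((J-D)\nabla\tilde H+C\big)\,dt+S\,dw,\tag{2}$$

where $w$ is a standard Brownian motion and

$$J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad D=\begin{pmatrix}0&0\\0&\gamma\end{pmatrix},\quad S=\begin{pmatrix}0\\ \sigma\end{pmatrix},\quad C=\begin{pmatrix}u(t)\,b\\ G\end{pmatrix}.$$

The matrices $\gamma,\sigma$ are constant and satisfy $2D=\beta SS^T$. The sampler of [1] is the case $G=0$. At no extra cost we allow any smooth force $G(q,p,u)$ with $G(q,-p,-u)=G(q,p,u)$. Since $\dot q=v+ub$, we have $\frac{d}{dt}\phi(q)=u$.

Write

$$d\lambda_\xi=\delta(\phi(q)-\xi)\,dq\,dp=|\nabla\phi|^{-1}\,dA(q)\,dp,$$

where $dA$ is surface measure on $\phi^{-1}(\xi)$. By the co-area formula, for $g\in C_c(\mathcal X)$ the function $\xi\mapsto\int g\,d\lambda_\xi$ is the continuous density of the image of $g\,dx$ under $\phi$.

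In [1] the existence of solutions is taken for granted for every control. We need it for two controls.

**Assumption (A).** For $\lambda_{\xi(0)}$-almost every initial point, the solution of (2) almost surely exists in $\mathcal X$ on $[0,\tau]$. The same holds for the reversed control $-u(\tau-t)$ and $\lambda_{\xi(\tau)}$-almost every initial point.

*The flow with negative friction.* Let $Y$ solve

$$dY=\big((J+D)\nabla\tilde H+C\big)\,dt+S\,dw,\qquad Y(0)=x.\tag{3}$$

For a fixed path $w$, this is an ordinary differential equation for $Y-Sw$. Hence the set $U_w$ of initial points whose solution exists on $[0,\tau]$ is open, and $\Phi_w:x\mapsto Y(\tau)$ is a diffeomorphism from $U_w$ onto an open set $U_w'$. Since $J\nabla\tilde H$ is divergence free, Liouville's formula reads

$$\ln\det\nabla\Phi_w(x)=\int_0^\tau\big(D:\nabla^2\tilde H+\nabla\cdot C\big)(Y(t),t)\,dt.\tag{4}$$

**Lemma 2.1.** *For every path $w$ and every Borel function $g\ge0$,*

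$$\int_{U_w}(g\circ\Phi_w)\det\nabla\Phi_w\,d\lambda_{\xi(0)}=\int_{U_w'}g\,d\lambda_{\xi(\tau)}.$$

*Under (A), $\mathbf P(y\in U'_w)=1$ for $\lambda_{\xi(\tau)}$-almost every $y$.*

*Proof.* It suffices to take $g\in C_c(U_w')$. We have $\phi\circ\Phi_w=\phi+\xi(\tau)-\xi(0)$. By the ordinary change of variables, the images under $\phi$ of $(g\circ\Phi_w)\det\nabla\Phi_w\,dx$ and $g\,dx$ therefore differ by this translation. Comparing their continuous densities gives the formula.

Next, $\tilde H$ is even in $p$. So $(q(t),p(t))$ solves (3) if and only if $(q(\tau-t),-p(\tau-t))$ solves (2) with the reversed control and the Brownian motion $w(\tau)-w(\tau-t)$. Thus $(q,p)\in U_w'$ exactly when the latter solution, started at $(q,-p)$, exists on $[0,\tau]$. Now apply (A). $\square$

For a path $X$ define

$$\tilde W[X]=\int_0^\tau\big(C\cdot\nabla\tilde H-\beta^{-1}\nabla\cdot C\big)(X(t),t)\,dt .$$

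We use Girsanov's theorem only in its bounded form [14, Section 3.5]: if $\theta$ is bounded and progressively measurable, then $w-\int\theta\,dt$ is a Brownian motion under the probability measure with density $\exp(\int_0^\tau\theta\cdot dw-\frac12\int_0^\tau|\theta|^2dt)$.

**Proposition 2.2.** *Under (A), for every Borel function $\varphi\ge0$,*

$$\int\mathbf E_x\big[\varphi(X(\tau))\,e^{-\beta\tilde W[X]}\big]\,e^{-\beta\tilde H(x)}\,d\lambda_{\xi(0)}(x)=\int\varphi\,e^{-\beta\tilde H}\,d\lambda_{\xi(\tau)}.\tag{5}$$

*Proof.* Put $\theta=-\beta S^T\nabla\tilde H$. On the event $\{x\in U_w\}$ let

$$M=\exp\Big(\int_0^\tau\theta(Y)\cdot dw-\frac12\int_0^\tau|\theta(Y)|^2dt\Big).$$

Since $S\theta=-2D\nabla\tilde H$, adding $S\theta$ to the drift of (3) gives the drift of (2). Hence, for $\lambda_{\xi(0)}$-almost every $x$,

$$\mathbf E_x\big[\varphi(X(\tau))e^{-\beta\tilde W[X]}\big]=\mathbf E\big[\varphi(\Phi_w(x))\,M\,e^{-\beta\tilde W[Y]};\ x\in U_w\big].\tag{6}$$

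Indeed, $\theta(Y)$ is bounded until $Y$ leaves a relatively compact open set $O\subset\mathcal X$. Girsanov's theorem and uniqueness for (2) give (6) with both sides restricted to paths that stay in $O$. Let $O\uparrow\mathcal X$ and use monotone convergence.

Since $\frac12|\theta|^2=\beta\nabla\tilde H\cdot D\nabla\tilde H$, Itô's formula gives

$$\beta\,d\tilde H(Y)=\big(\tfrac12|\theta|^2+D:\nabla^2\tilde H+\beta\,C\cdot\nabla\tilde H\big)\,dt-\theta\cdot dw .$$

Integrate this and subtract it from (4). The Hessian terms cancel, leaving

$$M\,e^{-\beta\tilde W[Y]}\,e^{-\beta\tilde H(x)}=e^{-\beta\tilde H(\Phi_w(x))}\det\nabla\Phi_w(x).\tag{7}$$

By (6), (7), Tonelli's theorem and Lemma 2.1, the left side of (5) equals

$$\mathbf E\int_{U_w}\big((\varphi e^{-\beta\tilde H})\circ\Phi_w\big)\det\nabla\Phi_w\,d\lambda_{\xi(0)}
=\mathbf E\int_{U_w'}\varphi e^{-\beta\tilde H}d\lambda_{\xi(\tau)}
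=\int\varphi e^{-\beta\tilde H}d\lambda_{\xi(\tau)}.\qquad\square$$

Without the second half of (A), the last integrand would carry the factor $\mathbf P(y\in U_w')$. That half is therefore necessary for (5).

### 2.1. Free energy and the work identity

Both sides of (5) are infinite for $\varphi=1$, because $\tilde H$ does not depend on $s$. As in [1, Lemma 2.4], we normalize by integrating over the tangential momenta only:

$$e^{-\beta\tilde H}d\lambda_\xi=(2\pi/\beta)^{(n-1)/2}\,Z(\xi)\,d\mu_\xi(q,v)\,ds.\tag{8}$$

Under the probability measure $\mu_\xi$, the position has law $Z(\xi)^{-1}e^{-\beta V}\delta(\phi-\xi)\,dq$. Given $q$, the vector $v$ is centred Gaussian with covariance $\beta^{-1}P$.

Let $N=P\nabla^2\phi/|\nabla\phi|$ be the Jacobian matrix of $\nu$. Then $\kappa=N\nu$ and $Nb=\kappa/|\nabla\phi|$. Since $N^T\nu=0$, $NP$ is symmetric and $|v|^2=|p|^2-s^2$, we have

$$N^Tv=Nv+(\kappa\cdot v)\nu,\qquad \nabla_q\tilde H=\nabla V-sN^Tv,\qquad\nabla_p\tilde H=v.\tag{9}$$

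Define the force

$$G_*=s\,u\,Nb-s(\kappa\cdot v)\nu-\beta^{-1}\kappa ,$$

which has the required symmetry and vanishes wherever $\kappa$ does. Its last term is the tangential force of the Fixman potential $\beta^{-1}\ln|\nabla\phi|$, familiar from constrained dynamics [15, 8].

We can now state the main result.

**Theorem 2.3.** *Assume (A) for the sampler in question, and let $Z(\xi(0))$ and $Z(\xi(\tau))$ be positive and finite. Let $X(0)$ be independent of $w$, with $(q(0),v(0))\sim\mu_{\xi(0)}$.*

*(a) If $G=G_*$, then for any choice of $s(0)$,*

$$\mathbf E\,e^{-\beta W}=e^{-\beta\Delta F}.$$

*In particular, this holds for the sampler $G=0$ of [1] if $\kappa$ vanishes on the level sets visited by the protocol.*

*(b) If $G=0$ and $s(0)\sim\mathcal N(0,\beta^{-1})$ is independent of $(q(0),v(0))$, then, with no condition on $\kappa$,*

$$\mathbf E\,e^{-\beta(W+R)}=e^{-\beta\Delta F},\qquad R=\frac{s(\tau)^2-s(0)^2}{2}-\int_0^\tau u\,s\,v\cdot Nb\,dt .$$

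*Proof.* (a) By (9),

$$C\cdot\nabla\tilde H=u\,b\cdot\nabla V-\beta^{-1}\kappa\cdot v,\qquad \nabla\cdot C=u\,\nabla\cdot b-\kappa\cdot v,\tag{10}$$

so $\tilde W=W$. Also by (9), the momentum equation is

$$dp=-(\nabla V+\beta^{-1}\kappa+\gamma v)\,dt+s\,d\nu(q)+\sigma\,dw.\tag{11}$$

Thus if $(q,p)$ is a solution, so is $(q,p+a\nu(q))$ for every constant $a$. Shifting $s(0)$ by $a$ therefore leaves the lifetime and $W$ unchanged, and shifts $s(\tau)$ by $a$.

Take $\varphi=\mathbf 1_{[0,1]}(s)$ in (5), insert (8), and integrate first over $s(0)$. Since $\int\mathbf 1_{[0,1]}(s(\tau))\,ds(0)=1$, we obtain

$$Z(\xi(0))\,\mathbf E\,e^{-\beta W}=Z(\xi(\tau)).$$

(b) Now (9) gives $\tilde W=W-\int_0^\tau u\,s\,v\cdot Nb\,dt$. Take $\varphi=e^{-\beta s^2/2}$ in (5), insert (8), and write $ds(0)=e^{\beta s(0)^2/2}\,e^{-\beta s(0)^2/2}\,ds(0)$. The Gaussian constants on the two sides cancel, and the claim follows. $\square$

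**Remark 2.4.** Assumption (A) is easy to check for $G=G_*$. Suppose that $K=\phi^{-1}(\xi([0,\tau]))$ is closed in $\mathbb R^n$. Suppose also that on $K$ the fields $b,\kappa$ are bounded, $V\ge0$, and $|b\cdot\nabla V|\le c(1+V)$.

By (10), the drift of $\tilde H(X)$ is at most $c'(1+\tilde H)$. So $e^{-c't}(1+\tilde H(X))$ is a nonnegative local supermartingale, and it stays bounded almost surely. Then $\dot q$ is bounded and $q$ remains in a compact subset of $K$. Given this path, (11) is linear in $p$ with bounded coefficients, so there is no explosion. The same argument applies to the reversed control. This covers compact $K$ and the numerical example of [1].

## 3. Illustration: why the correction is needed

Two things happen when $G=0$ and $\kappa\ne0$. The control exerts a tangential force proportional to $s$. Moreover, even the uncontrolled sampler fails to preserve the position marginal of $\mu_\xi$. We use the second effect to disprove (1).

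**Proposition 3.1.** *Let $G=0$. Suppose that $K=\{|\phi-\xi_0|\le\delta\}\subset\mathcal Q$ is compact for some $\delta>0$, and that $\kappa\not\equiv0$ on $\Sigma=\phi^{-1}(\xi_0)$. Then there is a smooth potential with the following property. If $(q(0),v(0))\sim\mu_{\xi_0}$, then for any choice of $s(0)$ independent of $w$ there are a time $\tau$ and a constant control for which (A) holds and (1) fails.*

An example is $\phi=q_1^2+2q_2^2$ with $\xi_0=1$. Only the values of $V$ near $K$ matter, so no growth condition at infinity can restore (1).

*Proof.* Put $\ell=\ln|\nabla\phi|$ and choose $V=(\phi-\xi_0)(\ell+\beta^{-1}\nabla\cdot b)$ near $K$. On $\Sigma$ we then have $V=0$, $P\nabla V=0$ and $f=\ell$. Let $u=\varepsilon$ with $|\varepsilon|\le\delta$, and let $\tau\le1$, so that $q$ stays in $K$. With $r=se^{-\ell}$, equations (2) and (9) give

$$\begin{aligned}
dv&=-\big(P(\nabla V+\gamma v)+(v\cdot N\dot q)\nu+\varepsilon r\kappa\big)\,dt+P\sigma\,dw,\\
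ds&=\big(s\,\kappa\cdot v+v\cdot N\dot q-\nu\cdot(\nabla V+\gamma v)\big)\,dt+\nu\cdot\sigma\,dw,\\
d\ell&=(\kappa\cdot v+\varepsilon\,b\cdot\nabla\ell)\,dt.
\end{aligned}$$

*No explosion.* The drift of $\frac12|v|^2$ is $-\varepsilon r\,\kappa\cdot v+O(1+|v|^2)$. In the drift of $r$ the terms $r\,\kappa\cdot v$ cancel, leaving $O(1+|v|^2+|r|)$. Consider

$$\Lambda=\tfrac12|v|^2+\varepsilon r\ell+\big(1+\delta\max_K|\ell|\big)\sqrt{1+r^2}\ \ge\ \tfrac12|v|^2+\sqrt{1+r^2}.$$

The terms $\varepsilon r\,\kappa\cdot v$ cancel in its drift, which is therefore $O(\Lambda)$. As in Remark 2.4, $\Lambda$ stays bounded almost surely. This applies to both signs of $\varepsilon$ and proves (A).

*First order in $\varepsilon$.* Suppose that (1) holds for all these $\varepsilon$ and $\tau$. Solutions depend continuously on $\varepsilon$, the function $f$ is bounded on $K$, and $F$ is smooth near $\xi_0$. Differentiating (1) at $\varepsilon=0$ by dominated convergence gives

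$$\int_0^\tau m(t)\,dt=\tau F'(\xi_0),\qquad m(t)=\mathbf E\,\ell(q(t)),$$

where $q$ is now the uncontrolled process. Hence $m$ is constant on $[0,1]$.

*Second order in time.* For $\varepsilon=0$,

$$d|v|^2=2\big(\beta^{-1}\operatorname{tr}(\gamma P)-v\cdot\gamma v\big)\,dt+2v\cdot\sigma\,dw,$$

so $\mathbf E|v(t)|^4$ is bounded on $[0,1]$. Itô's formula then shows that $m\in C^2$, with

$$m'=\mathbf E[\kappa\cdot v],\qquad m''=\mathbf E\big[v\cdot(\nabla\kappa)v-\kappa\cdot\gamma v\big].$$

At $t=0$, the law of $q$ is proportional to $e^{-\ell}dA$, and $v$ is conditionally centred with covariance $\beta^{-1}P$. Since $\kappa=\nabla_\Sigma\ell$, we have $\operatorname{tr}(P\nabla\kappa)=\Delta_\Sigma\ell$. Green's formula on the closed manifold $\Sigma$ yields

$$m''(0)=\frac{1}{\beta Z(\xi_0)}\int_\Sigma(\Delta_\Sigma\ell)\,e^{-\ell}\,dA=\frac1{\beta Z(\xi_0)}\int_\Sigma|\kappa|^2e^{-\ell}\,dA>0 .$$

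This contradicts the constancy of $m$. $\square$

## 4. Conclusions and outlook

With the friction reversed, Itô's formula and Liouville's formula combine into the pathwise identity (7). Under (A), Jarzynski's equality follows by integrating that identity over a level set. This proves the theorem of [1] when $\kappa=0$, and Proposition 3.1 shows that this condition cannot be dropped. For other reaction coordinates one can either keep the estimator and add the force $G_*$, or keep the sampler and add $R$ to the work.

We have not compared the variances of these two estimators. Our argument also uses that the noise is additive, which makes (3) an ordinary differential equation for each path. Position-dependent noise is not treated here.
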